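\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\voi}{\mathrm{VoI}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{\tilde e}

\title{Value and Age of Information in Feedback Control\\ by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit a theorem of Soleymani, Baras, and Johansson on finite-horizon linear-quadratic control with independent random processing delays and a fixed certainty-equivalent controller. The theorem says that it is optimal to transmit exactly when the value of information is nonnegative, and that this value is symmetric in the estimation mismatch. We give a short, self-contained proof by completing the square twice, once in the control input and once in the binary transmission decision. The proof needs no optimal estimator, no Gaussian integral, and no appeal to the dynamic programming principle, and it holds for independent symmetric noise of finite variance. It also gives the exact excess loss of every triggering policy, and the companion theorem in which the value of information is expressed through ages alone. Our statement displays a dependence on the age of the trigger's own observation that the original notation omits. An example shows that this dependence cannot be removed.
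\end{abstract}

\section{Introduction}

In a networked control system, the measurements of a sensor reach the controller through a channel, and each use of the channel has a price. Sending everything wastes resources, while sending too little leaves the controller acting on a poor picture of the process. An event trigger placed at the sensor must therefore decide which measurements are worth sending.

Two metrics can guide this decision. The \emph{age of information}~\cite{yates} records how old the latest measurement is. The \emph{value of information}~\cite{quant} records how much a transmission lowers the optimal future loss, net of its price. Soleymani, Baras, and Johansson~\cite{source} related the two for a multidimensional Gauss--Markov process with independent random processing delays, a finite horizon, and a fixed certainty-equivalent controller. Their main theorem identifies the optimal trigger as a threshold test on the value of information, which is a symmetric function of the mismatch between the trigger's and the controller's estimates. Their proof passes through seven lemmas. These derive two optimal estimators, the error dynamics, the conditional moments of the error, the mismatch dynamics, a symmetry of Gaussian integrals, and an equivalent loss. The dynamic programming principle is then applied on the trigger's information sets.

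Our proof rests on the elementary identity
\begin{equation}\label{eq:square}
(1-\delta)\,v=\min\{v,0\}+|v|\,(\delta-\one_{v\ge0})^2,
\qquad \delta\in\{0,1\},\ v\in\mathbb R,
\end{equation}
which completes the square in a binary decision. We write a recursion for the value of information itself, and use it as one uses the Riccati recursion. By~\eqref{eq:square}, the loss of any policy telescopes into a constant plus a weighted sum of squares, all of which vanish under the threshold policy. Optimality and the formula for the value of information are read off from this sum. Only two short lemmas are needed beforehand, and neither involves the age at the controller, the information carried by silence, or a probability density.

Several earlier works are close to this one. Lipsa and Martins~\cite{lipsa} established the optimality of symmetric thresholds in scalar remote estimation. Soleymani \emph{et al.}~\cite{quant,global} developed the value of information without processing delay, and Wang \emph{et al.}~\cite{delay} treated a fixed transmission delay. Etcibasi \emph{et al.}~\cite{etcibasi} studied a scalar process with symmetric noise, a fixed delay, and a transmission budget by dynamic programming. These works also consider the design of the estimator or the controller, which is fixed here as it is in~\cite{source}. Wang and Hirche~\cite{wang} expressed the value of information through the differential cost of an average-cost problem without processing delay. Our recursion is a finite-horizon counterpart of their formula, normalized so that the value function drops out. The other ingredients also have precedents. The first completion of squares is classical~\cite{astrom}. The two recursions in our Lemma~\ref{lem:step} appear in~\cite{source}, and we derive them more directly. Evenness is propagated backward in time as in~\cite{source,even}. The telescoping is a verification argument, and the resulting formula for the excess loss is an instance of the performance difference identity~\cite{kakade}. Our contribution is the short proof obtained by combining these ideas.

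Section~\ref{sec:problem} describes the model, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

For $k\in\mathcal K=\{0,\dots,N\}$, the process and its output obey
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_{k-\tau_k},
\end{equation}
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, noise $w_k$, and processing delay $\tau_k\in\mathbb N_0$, where $\tau_0=0$. The initial state, the noises, and the delays are mutually independent and have known laws. We assume that $x_0-m_0$ and each $w_k$ are distributed symmetrically about the origin, with finite covariances $M_0$ and $W$. The Gaussian model of~\cite{source} is a special case.

Observations carry timestamps. At time $k$, the event trigger chooses $\delta_k\in\{0,1\}$. If $\delta_k=1$, its freshest observation is sent, and reaches the controller at time $k+1$. An admissible policy draws $\delta_k$ from a Borel kernel given the trigger's information set $\I^e_k$, using private random numbers that are independent of everything above. We write $\mathcal P$ for the set of these policies. The information sets and the controller are spelled out in the next section. The problem is to minimize over $\pi\in\mathcal P$ the loss
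\begin{equation}\label{eq:Phi}
\Phi(\pi)=\frac1{N+1}\E\sum_{k=0}^N\Big[(1-\lambda)\ell\,\delta_k+\lambda\big(\|x_{k+1}\|_Q^2+\|u_k\|_R^2\big)\Big].
\end{equation}
Here $\lambda\in(0,1)$, $\ell$ weighs a transmission, $Q\succeq0$, $R\succ0$, and $\|x\|_M^2=x^TMx$. We put $\theta=\ell(1-\lambda)/\lambda$.

\section{Main Results}\label{sec:main}

We begin with the ages, the information sets, and the controller of~\cite{source}.

\begin{definition}
A component whose freshest observation at time $k$ is $x_t$ has \emph{age of information} $k-t$.
\end{definition}

The ages $\zeta_k$ at the trigger and $\eta_k$ at the controller start from $\zeta_0=0$ and $\eta_0=\infty$, and satisfy
\[
\zeta_{k+1}=\min\{\tau_{k+1},\zeta_k+1\},\qquad
\eta_{k+1}=\begin{cases}\zeta_k+1,&\delta_k=1,\\ \eta_k+1,&\delta_k=0,\end{cases}
\]
where we set $\tau_{N+1}=0$ for convenience. Note that no policy affects $\zeta_k$. The main information structure is
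\[
\I^e_k=\{\zeta_t,x_{t-\zeta_t},\delta_s,u_s: t\le k,\ s<k\},\qquad
\I^c_k=\{\eta_t,x_{t-\eta_t},\delta_s,u_s: t\le k,\ s<k\},
\]
where $x_{t-\eta_t}$ is absent if $\eta_t=\infty$. The trigger's set $\I^e_k$ determines the controller's set $\I^c_k$.

Running the noiseless model forward from the trigger's freshest observation gives
\[
\check x_k=A^{\zeta_k}x_{k-\zeta_k}+\sum_{t=1}^{\zeta_k}A^{t-1}Bu_{k-t}.
\]
The certainty-equivalent controller adopts this estimate whenever it receives a packet:
\begin{equation}\label{eq:controller}
u_k=-L_k\hat x_k,\qquad
\hat x_{k+1}=A\big(\delta_k\check x_k+(1-\delta_k)\hat x_k\big)+Bu_k,\qquad \hat x_0=m_0.
\end{equation}
Its gain comes from the Riccati recursion
\begin{gather*}
\Lambda_k=R+B^TS_{k+1}B,\qquad L_k=\Lambda_k^{-1}B^TS_{k+1}A,\\
\Gamma_k=L_k^T\Lambda_kL_k,\qquad S_k=Q+A^TS_{k+1}A-\Gamma_k,
\end{gather*}
with $S_{N+1}=Q$ and $\Gamma_{N+1}=0$. The \emph{estimation error} is $e_k=x_k-\hat x_k$. The \emph{estimation mismatch} is $\te_k=\check x_k-\hat x_k$, and is known to the trigger. All these vectors are square integrable, since each is selected from finitely many affine functions of $(x_0,w_0,\dots,w_N)$.

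The first lemma says that a transmission erases the current mismatch and changes nothing else. Define the policy-independent vectors
\[
\xi_k=\sum_{t=0}^{\zeta_k}A^tw_{k-t},\qquad
\nu_k=\sum_{t=\zeta_{k+1}}^{\zeta_k}A^tw_{k-t},
\]
an empty sum being zero.

\begin{lemma}\label{lem:step}
Under every $\pi\in\mathcal P$,
\begin{equation}\label{eq:step}
e_{k+1}=(1-\delta_k)A\te_k+\xi_k,\qquad
\te_{k+1}=(1-\delta_k)A\te_k+\nu_k.
\end{equation}
The law of $(\xi_k,\nu_k,\zeta_{k+1},\dots,\zeta_{N+1})$ given $(\I^e_k,\delta_k)$ equals its law given $\zeta_k$, and is unchanged when $(\xi_k,\nu_k)$ is negated.
\end{lemma}

\begin{proof}
By~\eqref{eq:sys}, $x_k-\check x_k=\sum_{t=1}^{\zeta_k}A^{t-1}w_{k-t}$. Use this at times $k$ and $k+1$, together with~\eqref{eq:controller}. With $p_k=A\check x_k+Bu_k$, we get
\[
x_{k+1}=p_k+\xi_k,\qquad \check x_{k+1}=p_k+\nu_k,\qquad \hat x_{k+1}=p_k-(1-\delta_k)A\te_k,
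\]
and subtraction gives~\eqref{eq:step}.

Next, condition on $\zeta_0,\dots,\zeta_k$, which depend only on $\tau_0,\dots,\tau_k$. By time $k$, neither component has seen a state later than $x_{k-\zeta_k}$. Running the loop forward therefore computes $(\I^e_k,\delta_k)$ from $x_0$, the noises $w_j$ with $j<k-\zeta_k$, and the private random numbers. Hence the remaining noises and the future delays keep their prior joint law given $(\I^e_k,\delta_k)$. Together with $\zeta_k$, they determine the vector in the statement. Negating these noises preserves their law and negates $(\xi_k,\nu_k)$.
\end{proof}

The second lemma is the classical completion of squares in the control input.

\begin{lemma}\label{lem:loss}
Let $c_k=\theta\delta_k+\|e_{k+1}\|^2_{\Gamma_{k+1}}$ and $\Psi(\pi)=\E\sum_{k=0}^Nc_k$. Then $\frac{N+1}{\lambda}\Phi(\pi)-\Psi(\pi)$ does not depend on $\pi\in\mathcal P$.
\end{lemma}

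\begin{proof}
Expanding both sides and using the Riccati recursion shows that
\[
\|x_k\|_Q^2+\|u_k\|_R^2+\|Ax_k+Bu_k\|^2_{S_{k+1}}=\|x_k\|^2_{S_k}+\|u_k+L_kx_k\|^2_{\Lambda_k}.
\]
The last term is $\|e_k\|^2_{\Gamma_k}$. Since $w_k$ is centered and independent of $(x_k,u_k)$, the third term has mean $\E\|x_{k+1}\|^2_{S_{k+1}}-\tr(S_{k+1}W)$. Summing over $k$ gives
\[
\E\sum_{k=0}^N\big(\|x_{k+1}\|_Q^2+\|u_k\|_R^2\big)
=\E\|x_0\|^2_{S_0-Q}+\sum_{k=0}^N\tr(S_{k+1}W)+\E\sum_{k=0}^N\|e_k\|^2_{\Gamma_k}.
\]
The claim follows because $e_0=x_0-m_0$ and $\Gamma_{N+1}=0$.
\end{proof}

We may thus minimize $\Psi$. The value function $V_k=V_k(\I^e_k)$ is the infimum of $\E[\sum_{t=k}^Nc_t\mid\I^e_k]$ over the decision rules used from time $k$ on, and $V_{N+1}=0$. We write $V_k|_{\delta_k}$ for the same infimum with the decision $\delta_k$ imposed.

\begin{definition}
The \emph{value of information} is $\voi_k=V_k|_{\delta_k=0}-V_k|_{\delta_k=1}$.
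\end{definition}

The following is Theorem~1 of~\cite{source}, supplemented by the identity~\eqref{eq:gap}.

\begin{theorem}\label{thm:main}
For the model of Section~\ref{sec:problem} with the controller~\eqref{eq:controller}, the policy $\pi^\star$ given by $\delta_k^\star=\one_{\voi_k\ge0}$ is optimal under the main information structure, and
\begin{equation}\label{eq:voi}
\voi_k=\|\te_k\|^2_{A^T\Gamma_{k+1}A}-\theta+\varrho_k,
\end{equation}
where $\varrho_k=\E[V_{k+1}\mid\I^e_k,\delta_k=0]-\E[V_{k+1}\mid\I^e_k,\delta_k=1]$. The term $\varrho_k$ is a function of $(\te_k,\zeta_k)$ that is even in $\te_k$, so $\pi^\star$ is a symmetric threshold policy. Moreover, for every $\pi\in\mathcal P$,
\begin{equation}\label{eq:gap}
\Psi(\pi)=\Psi(\pi^\star)+\E\sum_{k=0}^N|\voi_k|\,\big(\delta_k-\one_{\voi_k\ge0}\big)^2,
\end{equation}
with the expectation taken under $\pi$.
\end{theorem}

\begin{proof}
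Starting from $v_{N+1}=0$, define for $k=N,\dots,0$ and each possible value $a$ of $\zeta_k$
\begin{equation}\label{eq:rec}
\begin{aligned}
h_k(z,a)&=\E\big[\min\{v_{k+1}(z+\nu_k,\zeta_{k+1}),0\}\bigm|\zeta_k=a\big],\\
v_k(e,a)&=\|Ae\|^2_{\Gamma_{k+1}}-\theta+h_k(Ae,a)-h_k(0,a).
\end{aligned}
\end{equation}
Suppose that $v_{k+1}$ is continuous, bounded below, and even in its first argument. Then $h_k$ is bounded and continuous, and it is even in $z$ because $\nu_k$ may be replaced by $-\nu_k$. So every $v_k$ has these three properties. From now on, $v_k$ without arguments stands for $v_k(\te_k,\zeta_k)$.

Fix any policy. By Lemma~\ref{lem:step}, $\xi_k$ has conditional mean zero, and
\begin{align}
\E\big[c_k+\min\{v_{k+1},0\}\bigm|\I^e_k,\delta_k\big]
&=\theta\delta_k+(1-\delta_k)\|A\te_k\|^2_{\Gamma_{k+1}}+\E\big[\|\xi_k\|^2_{\Gamma_{k+1}}\bigm|\zeta_k\big]\notag\\
&\qquad+h_k\big((1-\delta_k)A\te_k,\zeta_k\big)\notag\\
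&=b_k+(1-\delta_k)v_k.\label{eq:one}
\end{align}
Here $b_k$ is the value of the middle expression at $\delta_k=1$, which is a function of $\zeta_k$ alone. The case $\delta_k=0$ is the definition of $v_k$.

Add~\eqref{eq:one} over the times $k,\dots,N$, condition on $(\I^e_k,\delta_k)$, and apply~\eqref{eq:square} at each time $t>k$. The terms $\min\{v_t,0\}$ cancel, leaving
\begin{equation}\label{eq:sum}
\E\Big[\sum_{t=k}^Nc_t\Bigm|\I^e_k,\delta_k\Big]
=\beta_k+(1-\delta_k)v_k+\E\Big[\sum_{t=k+1}^N|v_t|\,(\delta_t-\one_{v_t\ge0})^2\Bigm|\I^e_k,\delta_k\Big],
\end{equation}
where, by Lemma~\ref{lem:step}, $\beta_k=\E[\sum_{t=k}^Nb_t\mid\zeta_k]$ is the same for all policies. The last term is nonnegative, and it vanishes under the admissible rules $\delta_t=\one_{v_t\ge0}$. Therefore
\[
V_k|_{\delta_k}=\beta_k+(1-\delta_k)v_k,\qquad V_k=\beta_k+\min\{v_k,0\},\qquad \voi_k=v_k.
\]
In the difference defining $\varrho_k$, the term $\beta_{k+1}$ cancels, since it depends only on $\zeta_{k+1}$. Hence $\varrho_k=h_k(A\te_k,\zeta_k)-h_k(0,\zeta_k)$, which proves~\eqref{eq:voi} and the symmetry. Finally, take $k=0$ in~\eqref{eq:sum} and apply~\eqref{eq:square} once more. This shows that $\Psi(\pi)$ equals $\E[\beta_0+\min\{v_0,0\}]$ plus the expected sum in~\eqref{eq:gap}. The former is independent of $\pi$, because $\te_0=x_0-m_0$, and the latter is zero for $\pi^\star$. Both~\eqref{eq:gap} and optimality follow.
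\end{proof}

In~\cite{source}, the last term of~\eqref{eq:voi} is written $\varrho_k(\te_k)$. The trigger's age must be understood there as a parameter, because it enters the law of $\nu_k$. Section~\ref{sec:example} shows that the statement would be false without it.

The proof of the main theorem is now finished. We go on to recover the remaining conclusions of~\cite{source}, for which the controller's age is needed. Put $w_{-1}=x_0-m_0$ and $w_j=0$ for $j<-1$, and let $W_j$ be the covariance of $w_j$. Since $e_{k+1}$ equals $\xi_k$ if $\delta_k=1$ and $Ae_k+w_k$ otherwise, induction gives
\begin{equation}\label{eq:error}
e_k=\sum_{t=1}^{\eta_k}A^{t-1}w_{k-t}.
\end{equation}
We first check that, under $\pi^\star$, the controller's estimate is the conditional mean.

\begin{corollary}
Under the policy $\pi^\star$ of Theorem~\ref{thm:main}, $\hat x_k=\E[x_k\mid\I^c_k]$ for all $k\in\mathcal K$.
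\end{corollary}

\begin{proof}
Consider the event that $\zeta_0,\dots,\zeta_k$ and $\delta_0,\dots,\delta_{k-1}$ take prescribed values. These values fix $\eta_k$. On this event, negate every $w_j$ with $j\ge k-\eta_k$. The trigger's information and decisions up to and including its last transmission before time $k$ do not involve these noises. After that transmission, or from time $0$ if there was none, \eqref{eq:step} and the symmetry of $\pi^\star$ show step by step that the mismatch is negated and the trigger stays silent through time $k-1$. This measure-preserving reflection thus preserves the event and $\I^c_k$, while it negates $e_k$ by~\eqref{eq:error}. Summing over the events gives $\E[e_k\mid\I^c_k]=0$.
\end{proof}

In the restricted information structure, the trigger does not read the observations, and decides on the basis of $\I^r_k=\{\zeta_t,\eta_t,\delta_s,u_s:t\le k,\ s<k\}$. Define $V^r_k$ and $\voi^r_k$ as before, with $\I^r_k$ in place of $\I^e_k$.

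\begin{theorem}\label{thm:age}
For the model of Section~\ref{sec:problem} with the controller~\eqref{eq:controller}, the threshold policy $\delta_k=\one_{\voi^r_k\ge0}$ is optimal under the restricted information structure, and
\begin{equation}\label{eq:voi-age}
\voi^r_k=\tr\Big(\Gamma_{k+1}\sum_{t=\zeta_k+1}^{\eta_k}A^tW_{k-t}(A^t)^T\Big)-\theta+\varrho^r_k,
\end{equation}
where $\varrho^r_k=\E[V^r_{k+1}\mid\I^r_k,\delta_k=0]-\E[V^r_{k+1}\mid\I^r_k,\delta_k=1]$ is a function of $(\zeta_k,\eta_k)$.
\end{theorem}

\begin{proof}
Prescribe the ages and decisions through time $k$. The corresponding inputs $u_0,\dots,u_{k-1}$ are computed from transmitted observations, so they are functions of the $w_j$ with $j<k-\eta_k$. Whether a restricted policy produces the prescribed values is then determined by those noises, the delays up to time $k$, and the private random numbers. Consequently, the other noises and the future delays keep their prior joint law given $(\I^r_k,\delta_k)$. By~\eqref{eq:error},
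\[
\E\big[\|e_{k+1}\|^2_{\Gamma_{k+1}}\bigm|\I^r_k,\delta_k\big]=g_k(\eta_{k+1}-1),
\qquad g_k(z)=\tr\Big(\Gamma_{k+1}\sum_{t=0}^{z}A^tW_{k-t}(A^t)^T\Big).
\]
Replace~\eqref{eq:rec} by $v^r_{N+1}=0$ and, for $z\in\mathbb N_0\cup\{\infty\}$,
\begin{align*}
h^r_k(z,a)&=\E\big[\min\{v^r_{k+1}(z+1,\zeta_{k+1}),0\}\bigm|\zeta_k=a\big],\\
v^r_k(z,a)&=g_k(z)-g_k(a)-\theta+h^r_k(z,a)-h^r_k(a,a).
\end{align*}
Recall that $\eta_{k+1}-1$ is $\zeta_k$ if $\delta_k=1$ and $\eta_k$ otherwise. Hence the outer equality in~\eqref{eq:one} holds with $\I^r_k$ in place of $\I^e_k$, with $v_k=v^r_k(\eta_k,\zeta_k)$, and with $b_k=\theta+g_k(\zeta_k)+h^r_k(\zeta_k,\zeta_k)$. The summation~\eqref{eq:sum} applies unchanged. It gives optimality, $\voi^r_k=v^r_k(\eta_k,\zeta_k)$, and $\varrho^r_k=h^r_k(\eta_k,\zeta_k)-h^r_k(\zeta_k,\zeta_k)$.
\end{proof}

Once a packet has arrived, $\eta_k\le k$, so every $W_{k-t}$ in~\eqref{eq:voi-age} equals $W$ and we have the formula in Theorem~2 of~\cite{source}. Before that, $\eta_k=\infty$, and our convention replaces the infinite series in that formula by the correct finite sum, which ends with a term in $M_0$.

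Restricted policies belong to $\mathcal P$, so~\eqref{eq:gap} measures what they lose. In particular, it shows that the loss is strict under a mild condition.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $x_0$ is Gaussian with $M_0\succ0$, that $\theta>0$, and that $A^T\Gamma_1A\ne0$. Then $\Phi(\pi)>\Phi(\pi^\star)$ for every restricted policy $\pi$.
\end{corollary}

\begin{proof}
The continuous function $v_0(\cdot,0)$ in~\eqref{eq:rec} equals $-\theta$ at the origin, and is unbounded above because $h_0$ is bounded. So both $\voi_0<0$ and $\voi_0>0$ have positive probability. Under a restricted policy, $\delta_0$ is independent of $x_0$. The term $k=0$ in~\eqref{eq:gap} therefore has positive mean.
\end{proof}

\section{Numerical Example}\label{sec:example}

The following scalar Gaussian example can be solved by hand, and shows that $\varrho_k$ depends on the trigger's age. Take $A=B=Q=R=W=M_0=1$, $m_0=0$, $\theta=1/2$, and $N=3$. Let $\tau_1$ be $0$ or $1$ with equal probability, and let all other delays be zero. The Riccati recursion gives $\Gamma_3=1/2$ and $\Gamma_2=9/10$, and~\eqref{eq:rec} gives $v_3(e,a)=-1/2$ and $v_2(e,a)=(e^2-1)/2$.

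Given $\zeta_1=a$, the variable $\nu_1$ is distributed as $\sqrt{a+1}\,Z$ with $Z$ standard normal. Writing $s^+=\max\{s,0\}$, we obtain $v_1(e,a)=\frac9{10}e^2-\frac12+\varrho_1(e,a)$, where
\[
\varrho_1(e,a)=\tfrac12\E\Big[\big(1-(a+1)Z^2\big)^+\Big]-\tfrac12\E\Big[\big(1-(e+\sqrt{a+1}\,Z)^2\big)^+\Big].
\]
This function is even in $e$, as Theorem~\ref{thm:main} requires. As $|e|\to\infty$, the second term vanishes, so
\[
\varrho_1(e,0)\to\tfrac12\E\big[(1-Z^2)^+\big]\approx0.242,\qquad
\varrho_1(e,1)\to\tfrac12\E\big[(1-2Z^2)^+\big]\approx0.179.
\]
The limits differ because $(1-2Z^2)^+\le(1-Z^2)^+$, with strict inequality for $0<|Z|<1$. If $\delta_0=0$ is imposed, the mismatch $\te_1=x_0+\nu_0$ has a positive density on $\mathbb R$ for either value of $\zeta_1$. Two histories with the same mismatch can therefore have different values of information.

\section{Conclusion}\label{sec:conclusion}

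For a finite horizon, independent processing delays, independent symmetric noise of finite variance, and the fixed certainty-equivalent controller, the loss of a triggering policy is a constant plus a weighted sum of squares. Each square compares the policy's decision with the threshold decision, and its weight is the magnitude of the value of information. This gives the main theorem of~\cite{source} from two short lemmas and one telescoping sum. The same sum settles the restricted information structure, in which the value of information depends only on the two ages.

\end{document}
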